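\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problemdefinition}{Problem Definition}

\begin{document}
\title{``Can Your Friends Speak for Everyone?'':\\ Minimax Optimal Bias Correction for Neighborhood Expectation Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
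\begin{abstract}
In neighborhood expectation polling (NEP), each respondent reports the fraction of her friends who hold a binary label. Nettasinghe and Krishnamurthy showed that the average report of $k$ random friends has variance at most $\lambda_2^2/k$, where $\lambda_i$ are the singular values of the normalized adjacency matrix. Its bias, however, does not decrease with $k$. We reduce this bias without changing the question, and determine the optimal rate. On every connected graph, a weighted poll has mean squared error (MSE) at most $(\tau+B(\tau))/4$. Here $\tau=\min_{j<k}\lambda_{j+1}^2/(k-j)$, and $B(\tau)$ measures the part of the inverse degree vector carried by singular values below about $\sqrt\tau$. With $\tau=\lambda_2^2/(k-1)$, the same bound is reached, up to any fixed additive error, from $O(\log n)$ random walk steps on an unknown graph with $n$ nodes, the other parameters being fixed. Both bounds are minimax optimal up to constant factors in error and budget, even against adaptive polls. On Chung--Lu graphs with comparable, growing degrees, the worst case MSE falls from a constant to $O(k^{-1/2})$.
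\end{abstract}
\begin{IEEEkeywords}
opinion polling, friendship paradox, bias correction, minimax estimation, random walks, graph sampling, social networks
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{T}{he} subject of this paper is how accurately a network can be polled when respondents report only on their friends. This is the neighborhood expectation polling (NEP) model of Nettasinghe and Krishnamurthy~\cite{nk}. Popular people are counted in many reports, so the average report is biased. We ask how much of this bias can be removed with a given number of respondents.

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d(v)$ and labels $f(v)\in\{0,1\}$. A queried node $v$ responds with
\[
q(v)=\frac1{d(v)}\sum_{u\sim v}f(u).
\]
The pollster explores $G$ from a starting node. In one \emph{step}, she picks a node that she has already seen and learns the name and degree of a uniformly random neighbor. Steps reveal no labels, and only nodes that have been seen can be queried.

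\begin{problemdefinition}
Estimate $\bar f=\frac1n\sum_v f(v)$ from the responses of at most $k$ nodes, in two cases:
\begin{itemize}
\item Case A - the number of steps is unlimited;
\item Case B - the number of steps is much smaller than $n$.
\end{itemize}
\end{problemdefinition}

\subsection{Context}
{\bf Where does the bias come from?} Let $\bar d$ be the mean degree. A random friend $Y$ has law $\pi(v)=d(v)/(n\bar d)$. Write $\ip gh=\sum_v\pi(v)g(v)h(v)$, with norm $\|\cdot\|$. The random walk matrix $P=D^{-1}A$ is self-adjoint for this inner product. Let $\varphi_1=1,\varphi_2,\dots,\varphi_n$ be orthonormal eigenvectors, with eigenvalues $\mu_i$ ordered so that $\lambda_i=|\mu_i|$ is nonincreasing. Put $\lambda_i=0$ for $i>n$. Define
\[
w=\bar d/d,\qquad b_i=\ip w{\varphi_i},\qquad f_i=\ip f{\varphi_i}.
\]
Then $q=Pf$, $b_1=1$, $f_1=\E f(Y)$ and
\begin{equation}\label{eq:target}
\bar f=\ip wf=f_1+\sum_{i\ge2}b_if_i .
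\end{equation}
Let $T_{RW}$ be the average response at the ends of $k$ independent random walks. The main theorem of \cite{nk} (Theorem~4 there) says that on a non-bipartite graph, as the walk length tends to infinity,
\begin{equation}\label{eq:nk}
\bias\{T_{RW}\}=-\sum_{i\ge2}b_if_i,\qquad
\var\{T_{RW}\}=\frac1k\sum_{i\ge2}\lambda_i^2f_i^2\le\frac{\lambda_2^2\,\E f(Y)}k .
\end{equation}
The bias equals $\mathrm{Cov}(f,d)/\bar d$, the covariance being taken at a uniform node. Its square is at most $\sigma^2\chi^2$, where
\[
\sigma^2=\var f(Y)=\sum_{i\ge2}f_i^2\le\tfrac14,\qquad \chi^2=\var w(Y)=\sum_{i\ge2}b_i^2 .
\]

\medskip\noindent
{\bf Why (not) undo the averaging?} Weighting responses by inverse degrees estimates $\ip w{Pf}$, which is not $\bar f$. The right weights $g$ would solve $Pg=w$. This equation may have no solution, and small singular values make its solutions large. The resulting trade-off is governed by
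\begin{equation}\label{eq:B}
B(t)=\sum_{i\ge2}b_i^2\,\frac{t}{\lambda_i^2+t}.
\end{equation}
Values at $t=0$ are always understood as limits. The function $B$ is concave and nondecreasing, and $B(\infty)=\chi^2$. Moreover $B(0)=0$ exactly when $w\perp\ker P$, that is, when the all-ones vector lies in the range of $A$.

\begin{remark}\normalfont
Case A is the regime of \eqref{eq:nk}, where walks are free and arbitrarily long. Such a walk almost surely finds every edge, and the degrees show when it has done so. Hence $G$ may be treated as known in Case A.
\end{remark}

\subsection{Main Results and Organization}
\begin{itemize}
\item In Case A, on every connected graph, for every labeling and every $k\ge2$, Algorithm~\ref{alg:global} achieves
\begin{equation}\label{eq:main}
\mse\le\sigma^2\big(\tau_k+B(\tau_k)\big),\qquad \tau_k=\min_{1\le j<k}\frac{\lambda_{j+1}^2}{k-j}
\end{equation}
(Theorem~\ref{th:global}). The constant $\chi^2$ is thus replaced by $B(\tau_k)$, which decreases with the budget. Another setting of the algorithm keeps the bias in \eqref{eq:nk} and never has larger variance.
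\item In Case B, Algorithm~\ref{alg:local} achieves \eqref{eq:main} with $\lambda_2^2/(k-1)$ in place of $\tau_k$, up to an arbitrarily small additive error. For fixed parameters it takes $O(\log n)$ steps (Theorem~\ref{th:local}).
\item Both bounds are minimax optimal up to constant factors in error and budget, over classes of graphs with prescribed bounds on the $\lambda_i$ and on $B$ (Theorem~\ref{th:lower}). In the worst case, the gain from higher singular values requires $\Omega(\sqrt n)$ steps.
\item On Chung--Lu graphs, \eqref{eq:main} is at most $\chi^2/(2\sqrt k+2)+o(1)$ for all labelings (Corollary~\ref{cor:cl}).
\end{itemize}

\noindent{\bf Organization:} Sec.~\ref{sec:bal} reviews the sampling tool that we need. The algorithms appear in Sec.~\ref{sec:alg} and are analyzed in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:ex} works out two families of networks, and Sec.~\ref{sec:disc} discusses the scope of the results.

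\medskip\noindent{\bf Notation:} Table~\ref{tbl} collects the recurring symbols. Euclidean length is written $|\cdot|$. Expectations are over the pollster's randomness, with the labels fixed.

\begin{table}[h]\centering\caption{Summary of Notation}\label{tbl}
\begin{tabular}{rl}\toprule
$k$ & number of respondents\\
$A$, $D$, $P$ & adjacency, degree and random walk matrices\\
$\varphi_i$, $\mu_i$, $\lambda_i$ & eigenvectors, eigenvalues and singular values of $P$\\
$w$, $b_i$, $\chi^2$ & scaled inverse degree $\bar d/d$, its coefficients and its variance under $\pi$\\
$f_i$, $\sigma^2$ & coefficients of the labeling and its variance under $\pi$\\
$B(t)$, $\tau_k$ & quantities defined in \eqref{eq:B} and \eqref{eq:main}\\
$T_{RW}$, $T_A$, $T_B$ & estimates of \cite{nk}, Algorithm~\ref{alg:global} and Algorithm~\ref{alg:local}\\
\bottomrule\end{tabular}\end{table}

\subsection{Related work}
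Earlier corrections of degree bias rely on more information or on a model. Social sampling~\cite{dks} is unbiased, but respondents must know the degrees of their friends. Reweighted random walks~\cite{vh,ch} need each respondent's own label. For the closely related network scale-up method, Feehan and Salganik~\cite{fs} use data collected from the labeled group, and Laga et al.~\cite{laga} estimate the bias through a model. D\'iaz-Aranda et al.~\cite{diaz} give a graph on which even a complete set of responses does not determine $\bar f$. We are not aware of an earlier guarantee that reduces the bias of NEP for arbitrary labels, or of matching lower bounds.

The variance side has a larger literature. Linderman and Steinerberger~\cite{ls} study quadrature on graphs for functions dominated by leading eigenvectors. Randomized integration with errors governed by higher singular values appears in Krieg~\cite{krieg}; see also~\cite{dc}. For probability vectors, Wang and Li~\cite{wl} give sharp covariance bounds for unbiased sparsification that preserves linear statistics. Lemma~\ref{lem:bal} is a signed version of such a bound, and \emph{we claim no novelty for it}. Its proof combines volume sampling, in the form analyzed by Belhadji, Bardenet and Chainais~\cite{bbc}, with a standard minimax step (used similarly in~\cite{pin}).

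Regularized inversion is the classical way to estimate a linear functional~\cite{don}. Our lower bounds use Bakhvalov's random signs~\cite{bak}, Le Cam's two-point method and a birthday argument as in~\cite{gr}. The contributions here are the resulting guarantee for NEP, its implementation by short walks, and the graphs and binary labelings that show optimality.

\section{What is Balanced Sampling?}\label{sec:bal}
A weighted sample is \emph{balanced} if it reproduces prescribed linear statistics exactly. In the form below, balancing each further statistic costs one respondent.

\begin{lemma}\label{lem:bal}
Let $U\subset\R^n$ be a subspace of dimension $m\le k$, and let $x\in U$. There is a random vector $\xi$ with at most $k$ nonzero entries such that $\E\xi=x$, $\xi-x\perp U$, and
\[
\var\{\xi^Ty\}\le\frac{|x|^2\dist(y,U)^2}{k-m+1}\qquad\text{for all }y\in\R^n .
\]
\end{lemma}
\begin{proof}
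If $k\ge n$ or $x=0$, take $\xi=x$. Otherwise put $r=n-m$, $s=n-k$ and $\theta=|x|^2/(k-m+1)$. Let the $r$ columns of $\Gamma$ be an orthonormal basis of $U^\perp$. Call $\xi$ admissible if it takes finitely many values, has at most $k$ nonzero entries, has mean $x$, and satisfies $\xi-x\perp U$. Let $\mathcal K$ be the set of symmetric matrices $C$ with $C\succeq\E\,\Gamma^T\xi\xi^T\Gamma$ for some admissible $\xi$. It suffices to show $\theta I\in\mathcal K$.

\emph{Step 1: for each $\Sigma\succ0$ some $C\in\mathcal K$ has $\tr\Sigma C\le\theta\tr\Sigma$.} Put $H=\Gamma\Sigma^{-1}\Gamma^T$, and let $e_s$ denote the sum of the principal minors of order $s$. Draw an $s$-element set $Z$ with probability $\det H_Z/e_s(H)$, and set
\[
\xi=x-H_{\cdot,Z}H_Z^{-1}x_Z .
\]
This vector vanishes on $Z$, satisfies $\xi-x\perp U$, and has $\xi^T\Gamma\Sigma\Gamma^T\xi=x_Z^TH_Z^{-1}x_Z$. Since $Hx=0$, the spectrum of $H+xy^T$ is that of $H$ with one zero replaced by $y^Tx$. The matrix determinant lemma therefore gives
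\begin{equation}\label{eq:adj}
\sum_{|Z|=s}y_Z^T\adj(H_Z)x_Z=e_s(H+xy^T)-e_s(H)=(y^Tx)\,e_{s-1}(H).
\end{equation}
If $H_Z$ is singular, then $H_Z\adj(H_Z)=0$, and hence $H_{\cdot,Z}\adj(H_Z)=0$ because $H\succeq0$. Taking $y$ in \eqref{eq:adj} to be each column of $H$ thus shows $\E\xi=x$. Taking $y=x$, where singular $H_Z$ contribute nonnegative terms, gives
\[
\E\,\xi^T\Gamma\Sigma\Gamma^T\xi\le|x|^2\frac{e_{s-1}(\Sigma^{-1})}{e_s(\Sigma^{-1})}
=|x|^2\frac{e_{k-m+1}(\Sigma)}{e_{k-m}(\Sigma)}\le\theta\tr\Sigma .
\]
The last step uses $(i+1)e_{i+1}\le e_1e_i$.

\emph{Step 2: $\mathcal K$ is convex and closed.} Convexity follows by mixing. By Jensen's inequality we may replace $\xi$ by its conditional mean given its support $S$. It is then described by probabilities $p_S$ and vectors $u_S=\sqrt{p_S}\,\xi_S$ supported on $S$, subject to the closed conditions
\[
\sum_S\sqrt{p_S}\,u_S=x,\qquad u_S-\sqrt{p_S}\,x\perp U,\qquad\sum_S\Gamma^Tu_Su_S^T\Gamma\preceq C .
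\]
These imply $\sum_S|u_S|^2\le|x|^2+\tr C$. For a convergent sequence of matrices $C$, pass to a subsequential limit of $(p_S,u_S)$ and discard the sets with $p_S=0$. This gives an admissible vector for the limit matrix.

\emph{Step 3.} If $\theta I\notin\mathcal K$, some symmetric $\Sigma$ and some $\delta>0$ satisfy $\tr\Sigma C\ge\theta\tr\Sigma+\delta$ on $\mathcal K$. As $\mathcal K$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. For small $\eta>0$, the matrix $\Sigma+\eta I$ then contradicts Step 1.
\end{proof}

\section{NEP Algorithms Based on Spectral Reweighting}\label{sec:alg}
Both algorithms first compute weights $g$ with $Pg\approx w$. They then estimate $\ip gq$ from a balanced sample. Respondents answer only the NEP question.

\subsection{Case A - Reweighting After Long Walks}
For $t\in[0,\infty]$ define
\[
g_t=1+\sum_{i\ge2}\frac{b_i\mu_i}{\lambda_i^2+t}\,\varphi_i,\qquad\text{so that } g_\infty=1 .
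\]
Algorithm~\ref{alg:global} balances these weights together with the $j$ leading eigenvectors.

\begin{algorithm}[h]\caption{NEP with Spectral Reweighting}\label{alg:global}
\KwIn{Budget $k$, parameter $t$, and $1\le j<k$ (or $j=k$ if $t=\infty$).}
\KwOut{Estimate $T_A$ of $\bar f$.}
\begin{enumerate}
\item Walk until $G$ is known, and compute $g_t$.
\item Draw $\xi$ from Lemma~\ref{lem:bal} with $x=\sqrt\pi\,g_t$ and $U=\spn\{\sqrt\pi\,g_t,\ \sqrt\pi\,\varphi_i\ (i\le j)\}$.
\item Query the nodes with $\xi_v\neq0$, and return $T_A=\sum_v\xi_v\sqrt{\pi(v)}\,q(v)$.
\end{enumerate}
\end{algorithm}

\subsection{Case B - Reweighting with Short Walks}
Suppose that $k\ge2$ and that a bound $\lambda\in(0,1)$ on $\lambda_2$ is known. Put $t=\lambda^2/(k-1)$. With $C_\ell$ the Chebyshev polynomial of the first kind, define
\begin{equation}\label{eq:p}
\rho(z)=\frac{C_\ell(1-2z^2/\lambda^2)}{C_\ell\big(\frac{k+1}{k-1}\big)},\qquad
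p(z)=\frac{z\,(1-\rho(z))}{z^2+t}=\sum_{r=0}^{2\ell-1}c_rz^r .
\end{equation}
Here $p$ is a polynomial because $\rho(z)=1$ when $z^2=-t$. The weights $1+p(P)(w-1)$ approximate $g_t$. They can be estimated from the degrees met on short walks.

\begin{algorithm}[h]\caption{NEP with Local Reweighting}\label{alg:local}
\KwIn{Budget $k$, bound $\lambda$, and integers $\ell,L,N$.}
\KwOut{Estimate $T_B$ of $\bar f$.}
\begin{enumerate}
\item Run $2L$ independent walks of length $N$, ending at $Y_1,\dots,Y_L,Y'_1,\dots,Y'_L$. Put $\hat d=L/\sum_a d(Y'_a)^{-1}$.
\item From each $Y_a$ run $L$ independent walks $(Z_0=Y_a,\dots,Z_{2\ell-1})$. Let $\gamma_a$ be the average of $\sum_rc_r\hat d/d(Z_r)$ over these walks.
\item Put $\hat g_a=1+\gamma_a-\frac1L\sum_{a'}\gamma_{a'}$. Draw $\xi\in\R^L$ from Lemma~\ref{lem:bal} with $x=\hat g/\sqrt L$ and $U=\spn\{1,\hat g\}$.
\item Query the $Y_a$ with $\xi_a\ne0$, and return $L^{-1/2}\sum_a\xi_aq(Y_a)$ clipped to $[0,1]$.
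\end{enumerate}
\end{algorithm}

\section{Statistical Analysis of the Estimates Obtained via Algorithm~\ref{alg:global} and Algorithm~\ref{alg:local}}\label{sec:analysis}
The analysis has three parts.
\begin{enumerate}
\item Theorem~\ref{th:global} gives the bias and variance of $T_A$, and Corollary~\ref{cor:ip} compares it with intent polling.
\item Theorem~\ref{th:local} bounds the MSE of $T_B$.
\item Lemma~\ref{lem:graph} constructs hard graphs, from which Theorem~\ref{th:lower} derives matching lower bounds.
\end{enumerate}

\subsection{Upper Bounds for Arbitrary Labels}
\begin{theorem}\label{th:global}
Let $G$ be connected and let $f$ be any labeling.

(a) For $t=\infty$ and $1\le j\le k$, the estimate $T_A$ has the bias in \eqref{eq:nk}, and
\[
\var\{T_A\}\le\frac1{k-j+1}\sum_{i>j}\lambda_i^2f_i^2\le\frac{\lambda_{j+1}^2\sigma^2}{k-j+1}.
\]

(b) For $0\le t<\infty$ and $1\le j<k$,
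\[
\bias\{T_A\}=-\sum_{i\ge2}\frac{t}{\lambda_i^2+t}\,b_if_i,\qquad
\var\{T_A\}\le\|g_t\|^2\,\frac{\lambda_{j+1}^2\sigma^2}{k-j}.
\]
If $t\ge\lambda_{j+1}^2/(k-j)$, then $\mse\{T_A\}\le\sigma^2(t+B(t))$. In particular, \eqref{eq:main} holds for the best $j$ and $t=\tau_k$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:bal} with $y=\sqrt\pi\,q$. We have $|x|=\|g_t\|$ and $\dist(y,U)^2\le\sum_{i>j}\lambda_i^2f_i^2$. Also $\dim U\le j+1$, and $\dim U\le j$ when $t=\infty$. This gives both variance bounds. Next,
\[
\E T_A=\ip{g_t}{Pf}=f_1+\sum_{i\ge2}\frac{\lambda_i^2}{\lambda_i^2+t}\,b_if_i ,
\]
and subtracting \eqref{eq:target} gives the bias. Finally, if $t\ge\lambda_{j+1}^2/(k-j)$, the Cauchy--Schwarz inequality yields
\[
\mse\{T_A\}\le\sigma^2\sum_{i\ge2}\frac{b_i^2t^2}{(\lambda_i^2+t)^2}
+t\sigma^2\Big(1+\sum_{i\ge2}\frac{b_i^2\lambda_i^2}{(\lambda_i^2+t)^2}\Big)=\sigma^2\big(t+B(t)\big).\qedhere
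\]
\end{proof}

For $j=1$, the first bound in (a) is the exact variance of $T_{RW}$, so Theorem~\ref{th:global} contains the guarantee \eqref{eq:nk}. Part (a) is a direct application of balanced sampling. Part (b) is the bias correction: it shrinks the $i$th term of the bias by the factor $t/(\lambda_i^2+t)$.

Intent polling averages the labels of $k$ uniform nodes and has MSE $\bar f(1-\bar f)/k$. When $T_{RW}$ is biased, it can beat intent polling only for bounded $k$ (compare Corollary~5 of \cite{nk}). The next condition improves as $k$ grows, because $k\tau_k$ is nonincreasing.

\begin{corollary}\label{cor:ip}
Suppose the all-ones vector lies in the range of $A$. With $t=0$ and the best $j$, the estimate $T_A$ is unbiased for every labeling. Its MSE is at most that of intent polling whenever $k\tau_k\|g_0\|^2\sigma^2\le\bar f(1-\bar f)$.
\end{corollary}
\begin{proof}
The hypothesis says that $b_i=0$ whenever $\lambda_i=0$. Now apply Theorem~\ref{th:global}(b).
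\end{proof}

The bias correction does not require learning the graph.

\begin{theorem}\label{th:local}
Fix $k\ge2$, $\lambda\in(0,1)$, $\chi_0\ge0$ and $\eps\in(0,1)$, and put $t=\lambda^2/(k-1)$. There are $\ell$ and $L$, depending only on these parameters, with the following property. If $\lambda_2\le\lambda$, $\chi\le\chi_0$ and $N\ge\log(3Ln/\eps)/\log(1/\lambda)$, then for every labeling
\[
\mse\{T_B\}\le\sigma^2\big(t+B(t)\big)+\eps .
\]
The number of steps is $2LN+L^2(2\ell-1)$, which is $O(\log n)$ for the smallest such $N$.
\end{theorem}
\begin{proof}
Since $\pi(v)\ge n^{-2}$, each endpoint in step 1 is within total variation distance $n\lambda^N/2$ of $\pi$. At a cost of $\eps/3$ in MSE, we may assume that all $2L$ endpoints are independent with law $\pi$.

For $|z|\le\lambda$, the standard bounds on $C_\ell$ give $|\rho(z)|\le2e^{-2\ell/\sqrt k}$. Completing the square,
\begin{equation}\label{eq:poly}
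(1-zp(z))^2+tp(z)^2=\frac{t+z^2\rho(z)^2}{z^2+t}\le\frac t{z^2+t}+4e^{-4\ell/\sqrt k}.
\end{equation}
Choose $\ell$ with $\chi_0^2e^{-4\ell/\sqrt k}\le\eps/3$. Below, implied constants depend only on $k,\lambda,\chi_0,\ell$, and a bar over $u$, $\zeta$ or their products denotes an average over $a$.

Let $\kappa=\hat d/\bar d$. Its reciprocal is an average of $L$ independent copies of $w(Y)$. By Chebyshev's inequality, the event $\mathcal E=\{|\kappa-1|\le L^{-1/4}\}$ fails with probability $O(L^{-1/2})$. Put
\[
\zeta_a=\gamma_a/\kappa-p(1),\qquad u_a=q(Y_a)-f_1 .
\]
The pairs $(\zeta_a,u_a)$ are independent, identically distributed and independent of $\kappa$. They have mean zero, and $\E[\zeta_a\mid Y_a]=(p(P)(w-1))(Y_a)$. By stationarity, $\sum_rc_rw(Z_r)$ has second moment at most $(\sum_r|c_r|)^2(1+\chi_0^2)$. Hence
\[
\E\zeta_a^2\le\sum_{i\ge2}b_i^2p(\mu_i)^2+O(1/L),\qquad
\E\zeta_au_a=\sum_{i\ge2}b_if_i\mu_ip(\mu_i).
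\]
Also $|u_a|\le1$ and $\E u_a^2\le\lambda^2\sigma^2$.

Condition on all the walks. By Lemma~\ref{lem:bal}, the unclipped estimate has conditional mean $m$ and conditional variance $v$ satisfying
\[
m=f_1+\bar u+\kappa\big(\overline{\zeta u}-\bar\zeta\,\bar u\big),\qquad
v\le\big(1+\kappa^2\,\overline{\zeta^2}\big)\,\overline{u^2}/(k-1).
\]
Each of $\bar u$, $\bar\zeta$ and $\overline{\zeta u}-\E\zeta_1u_1$ has second moment $O(1/L)$. Using \eqref{eq:target} and the Cauchy--Schwarz inequality,
\[
\E\big[(m-\bar f)^2\,1_{\mathcal E}\big]\le\sigma^2\sum_{i\ge2}b_i^2\big(1-\mu_ip(\mu_i)\big)^2+O(L^{-1/4}).
\]
Separating equal from distinct indices gives $\E[\overline{\zeta^2}\;\overline{u^2}]\le\E\zeta_1^2\,(\E u_1^2+1/L)$. Therefore
\[
\E[v\,1_{\mathcal E}]\le t\sigma^2\Big(1+\sum_{i\ge2}b_i^2p(\mu_i)^2\Big)+O(L^{-1/4}).
\]
Clipping cannot increase the error, and it bounds the error by $1$ outside $\mathcal E$. Adding the two estimates and using \eqref{eq:poly}, the MSE is at most $\sigma^2(t+B(t))+\eps/3+O(L^{-1/4})$. Choose $L$ so that the last term is at most $\eps/3$.
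\end{proof}

\subsection{Lower Bounds for Adaptive Polls}
A poll may now choose each action at random in the light of all earlier observations, and may output any function of them. Responses are exact rational numbers, so even one response could carry much information. We therefore build graphs on which every response takes one of two prescribed values.

Let $\mathcal C$ be a finite set with positive rational probabilities $\omega(c)$ and inner product $\ip\cdot\cdot_\omega$. Let $\phi:\mathcal C\to\{\pm1\}$ have mean zero. For rational $a\in(0,\frac13]$ and $h\ge1$, define
\begin{equation}\label{eq:K}
K(c,c')=a\,1_{\{c=c'\}}+\omega(c')\big(1-a+(a/h-a)\phi(c)\phi(c')\big).
\end{equation}
This is a positive stochastic matrix, reversible for $\omega$. Its eigenvalue is $1$ on constants, $a/h$ on $\phi$, and $a$ on their orthogonal complement.

\begin{lemma}\label{lem:graph}
Let $b\in[0,\frac12]$ be rational and let $\eps\in(0,a]$. There are $\gamma>0$ and arbitrarily large connected simple graphs, with nodes divided into classes $c\in\mathcal C$, such that:
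\begin{enumerate}
\item[(i)] Class $c$ has $\pi$-mass $\omega(c)$, and $w=1+b\phi(c)$ on it. Each of its nodes has a fraction $K(c,c')$ of its neighbors in class $c'$. All degrees are at least $\gamma n$.
\item[(ii)] $\lambda_2\le a$, $\ \lambda_{|\mathcal C|+1}\le\eps$, and $B(t)=b^2t/(a^2/h^2+t)$.
\item[(iii)] For every $s:\mathcal C\to\{\pm1\}$ with $h|\ip s\phi_\omega|\le4$, some binary labeling has
\begin{equation}\label{eq:two}
q=\frac12+\frac{a\,s(c)}{12}\ \text{ on each class }c,\qquad \bar f=\frac12+\frac{\ip s{a+bh\phi}_\omega}{12}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w_c=1+b\phi(c)$. Choose an integer $W_0\ge2$ such that the symmetric numbers
\[
W_{cc'}=\frac{W_0K(c,c')}{\omega(c')w_cw_{c'}}
\]
are even integers. Take a prime $Q$ larger than all of them, and put $J_{cc'}=\{\pm1,\dots,\pm W_{cc'}/2\}\subset\mathbb F_Q\setminus\{0\}$. Choose $r$ with $|\mathcal C|Q^{2-r}\le\eps$, and let $[\cdot,\cdot]$ be a nondegenerate alternating form on $\mathbb F_Q^{2r}$. Let $L_0$ be a sufficiently divisible integer and put $L_c=L_0\omega(c)w_c$, so that $\sum_cL_c=L_0$.

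The nodes of class $c$ are the triples $(c,y,l)$ with $y\in\mathbb F_Q^{2r}\setminus\{0\}$ and $1\le l\le L_c$. Join $(c,y,l)$ to $(c',y',l')$ when $[y,y']\in J_{cc'}$. This relation is symmetric and has no loops.

(i) A node of class $c$ has exactly
\[
Q^{2r-1}W_{cc'}L_{c'}=Q^{2r-1}W_0L_0K(c,c')/w_c
\]
neighbors in class $c'$. Its degree is thus $Q^{2r-1}W_0L_0/w_c$. Since $n=(Q^{2r}-1)L_0$, we get $\bar d=Q^{2r-1}W_0L_0$, and (i) follows with $\gamma=1/Q$.

(ii) On functions that are constant on classes, $P$ acts as $K$. Their orthogonal complement consists of the functions that sum to zero on each class. Expand the indicator of $J_{cc'}$ in the characters of $\mathbb F_Q$; the coefficients have modulus at most $1$. The trivial character contributes a constant block to $A$, which annihilates this complement. For $u\neq0$, the matrix $(e^{2\pi\mathrm i\,u[y,y']/Q})_{y,y'}$ is a submatrix of $Q^r$ times a unitary matrix. The indices $l,l'$ multiply its norm by at most $L_0$. Hence the nontrivial characters together contribute a matrix of norm at most $|\mathcal C|Q^{r+1}L_0$.

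All degrees are at least $Q^{2r-1}L_0$, so the eigenvalues of $P$ on the complement have modulus at most $|\mathcal C|Q^{2-r}\le\eps$. This gives the bounds on the singular values, and hence connectivity. The formula for $B$ holds because $w-1=b\phi$ is an eigenvector with eigenvalue $a/h$.

(iii) Define
\[
F=\frac12+\frac1{12}\Big(s-(1-a)\ip s1_\omega+(h-1)\ip s\phi_\omega\,\phi\Big).
\]
The bracket has modulus at most $6$, so $0\le F\le1$. We may assume that $L_cF(c)$ is an integer for every $c$ and each of the finitely many $s$. Give $(c,y,l)$ label $1$ exactly when $l\le L_cF(c)$. Adjacency ignores $l$, so $q=KF$ and $\bar f=\ip{1+b\phi}F_\omega$. The eigenvalues of $K$ now give \eqref{eq:two}.
\end{proof}

Let $\beta:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and put
\[
R(t)=\min\{1,\ t+\beta(t)\}.
\]

\begin{theorem}\label{th:lower}
Let $k\ge1$.

(a) Let $1\ge\Lambda_2\ge\Lambda_3\ge\cdots$ be bounded away from zero. Let $\mathcal G$ be the class of connected graphs with $B\le\beta$ and $\lambda_i\le\Lambda_i$ for all $i\ge2$. There is a graph in $\mathcal G$ on which every poll with $k$ respondents, even one that knows the graph, has
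\[
\mse\ge10^{-8}R(\Lambda_{4k}^2/k)
\]
for some labeling. On every graph in $\mathcal G$, a poll with $5k$ respondents achieves $\mse\le\frac14R(\Lambda_{4k}^2/k)$ for all labelings.

(b) Let $\lambda,\eps\in(0,1)$. There are $\gamma'>0$ and arbitrarily large graphs with $\lambda_2\le\lambda$, $\lambda_5\le\eps$, $\chi\le1$ and $B\le\beta$ that have the following property. Every poll with $k$ respondents and at most $\gamma'\sqrt n$ steps has
\[
\mse\ge10^{-8}R(\lambda^2/k)
\]
for some labeling, starting node and naming of the nodes. This remains true if a step may also draw a fresh node uniformly or from $\pi$.
\end{theorem}
\begin{proof}
For the upper bound in (a), apply Theorem~\ref{th:global}(b) with budget $5k$, $j=4k$ and $t=\Lambda_{4k}^2/k$. If $R(t)=1$, output $\frac12$ instead.

For the lower bounds, let $\Lambda=\Lambda_{4k}$ in (a) and $\Lambda=\lambda$ in (b). Put $t_0=\Lambda^2/k$, $\beta_0=\min\{1,\beta(t_0)\}$ and $h=\lceil\sqrt k\,\rceil\le2\sqrt k$. Choose rationals $a,b\ge0$ with
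\[
\Lambda/4\le a\le\Lambda/3,\qquad\beta_0/100\le b^2\le\beta_0/64 .
\]
Then $a^2/h^2\ge t_0/64$. By concavity of $\beta$, the graphs of Lemma~\ref{lem:graph} satisfy $B(t)\le\beta_0\min\{1,t/t_0\}\le\beta(t)$. Put $\delta=(a/h+b)/48$, so that
\begin{equation}\label{eq:delta}
\delta^2\ge(t_0+\beta_0)/230400\ge R(t_0)/230400 .
\end{equation}

(a) Take $4k$ equally likely classes, half of them with $\phi=1$. Apply Lemma~\ref{lem:graph} with its $\eps$ at most $\inf_i\Lambda_i$. The resulting graph lies in $\mathcal G$.

Draw the signs $s(c)$ independently and uniformly. Run the poll on the responses in \eqref{eq:two}, and measure its error against the value of $\bar f$ in \eqref{eq:two}. If the responses fit no labeling, let the poll stop and output anything. By Chebyshev's inequality, the condition in Lemma~\ref{lem:graph}(iii) fails with probability at most $h^2/(64k)\le1/16$.

Condition on the poll's randomness and its observations. The signs of unqueried classes remain independent and uniform. At least $k$ of these classes have $\phi=1$, and each of those enters $\bar f$ with coefficient $(a+bh)/(48k)$. So the error is a constant plus a weighted sum $S$ of independent signs, with
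\[
\E S^2\ge(a+bh)^2/(48^2k)\ge\delta^2,\qquad\E S^4\le3(\E S^2)^2 .
\]
The Paley--Zygmund inequality gives $\mathbb P(|S|\ge\delta/2)\ge3/16$. Since $S$ is symmetric, the error has modulus at least $\delta/2$ with probability at least $3/32$. Hence, with probability at least $1/32$, the signs come from a labeling and the error is at least $\delta/2$. Some labeling therefore has $\mse\ge\delta^2/128$, and \eqref{eq:delta} finishes (a).

(b) Take four classes $(\phi,s)\in\{\pm1\}^2$. With $\theta=1/(2h)$, let
\[
\omega(1,\pm1)=(1\pm\theta)/4,\qquad\omega(-1,\pm1)=1/4 .
\]
Then $\ip s1_\omega=\ip s\phi_\omega=\theta/2$. Lemma~\ref{lem:graph}, applied to $s$ and to $-s$, gives two labelings of one graph with $\bar f=\frac12\pm\delta$. The graph satisfies the stated conditions, as $\chi=b$.

Name the nodes by a uniform random permutation. Choose the starting node uniformly and count this as a step; the extra step is absorbed by decreasing $\gamma'$. Every step lands on any given node with probability at most $1/(\gamma n)$. In $\sqrt{\gamma n}/2$ steps, a node is therefore repeated with probability at most $1/8$. Until a repetition occurs, the poll can be coupled with an ideal experiment in which each step produces a new node, with a uniformly chosen unused name.

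By \eqref{eq:K}, a step of the ideal experiment works as follows. With probability $a$ it copies the class of the parent node. Otherwise it draws $\phi'$ from a law that depends only on the parent's $\phi$, and then draws a fresh sign from $\omega(\cdot\mid\phi')$. A node drawn uniformly or from $\pi$ also receives a fresh sign from this conditional law.

Degrees depend only on $\phi$. We may therefore postpone drawing each fresh sign until a node that carries it is queried, and at most $k$ signs are ever drawn. If $\phi=-1$, the sign of the response about $\frac12$ is fair under both labelings. If $\phi=1$, it has mean $\theta$ under one and $-\theta$ under the other. So the ideal observations are a randomized function of $k$ independent signs with mean $\pm\theta$, and the function is the same for both labelings.

By the Hellinger bound, the two ideal laws are within total variation distance $\sqrt{1-(1-\theta^2)^k}\le\theta\sqrt k\le\frac12$. The two real laws are then within distance $\frac34$. Under one of the labelings, the error is at least $\delta$ with probability at least $\frac18$. Fixing a suitable naming and starting node gives $\mse\ge\delta^2/8$, and \eqref{eq:delta} finishes (b).
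\end{proof}

\noindent{\bf Summary of Statistical Analysis:} In both cases the optimal error has the form $t+B(t)$. With unlimited walks, $t$ is set by a singular value whose index is proportional to $k$. With short walks it is set by $\lambda_2$. Indeed, for $k\ge2$ concavity gives $R(\lambda^2/(k-1))\le2R(\lambda^2/k)$, so Theorem~\ref{th:local} matches Theorem~\ref{th:lower}(b). The two cases can be far apart. On the graphs built for part (b), the MSE of Algorithm~\ref{alg:global} with five respondents tends to zero as $\eps\to0$, while the lower bound for short walks stays fixed.

\section{Results for Two Families of Networks}\label{sec:ex}
\subsection{Networks with a Power-law Spectral Profile}
\begin{corollary}\label{cor:power}
Let $\lambda\in(0,1)$, $\chi_0,\alpha\in(0,1]$ and $k\ge2$. Consider the connected graphs with $\lambda_2\le\lambda$ and $B(t)\le\chi_0^2\min\{1,t/\lambda^2\}^\alpha$ for all $t$. Up to absolute constants, the minimax MSE over these graphs and all labelings is
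\[
\lambda^2/k+\chi_0^2\,k^{-\alpha},
\]
and Algorithm~\ref{alg:local} attains this order. The worst case MSE of $T_{RW}$ is at least $\chi_0^2/100$ for every $k$.
\end{corollary}
\begin{proof}
The rate follows from Theorem~\ref{th:local} and from Theorem~\ref{th:lower}(a) with $\Lambda_i=\lambda$. For $T_{RW}$, use Lemma~\ref{lem:graph} with two classes, $h=1$, $a\in[\lambda/4,\lambda/3]$ and $b\in[\chi_0/5,\chi_0/4]$. This graph has $B(t)\le\chi_0^2\min\{1,t/\lambda^2\}$. The labeling $(1+\phi)/2$ gives bias $-b/2$.
\end{proof}

\subsection{Chung--Lu Graphs}
Take weights $\theta_v\in[\Delta,C\Delta]$ with mean $\bar\theta$, where $C$ is fixed, $\Delta/\log^4n\to\infty$ and $\Delta=o(n)$. Join each pair $u\ne v$ independently with probability $p_{uv}=\theta_u\theta_v/(n\bar\theta)$. The spectrum of this model follows a semicircle law~\cite{clv}. We need that law in the direction of $w-1$.

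\begin{corollary}\label{cor:cl}
Fix $k\ge2$. With probability tending to one as $n\to\infty$, the graph is connected and Algorithm~\ref{alg:global} satisfies, for all labelings simultaneously,
\[
\mse\{T_A\}\le\frac{2\sigma^2\chi^2}{\sqrt k+1}+o(1).
\]
\end{corollary}
\begin{proof}
Error terms involving the random graph hold with probability tending to one. Let $W$ have zero diagonal and entries $W_{uv}=\sqrt{\bar\theta/(\theta_u\theta_v)}\,(A_{uv}-p_{uv})$. These are centered, have variance $(1-p_{uv})/n$, and are $O(\Delta^{-1/2})$. We use the following bound~\cite{vu,lp}. If a symmetric matrix has independent centered entries of variance at most $1/n$ and modulus at most $K=o(\log^{-2}n)$, then its norm is at most $2+o(1)$ with probability tending to one. This applies to $W$.

\emph{Reduction to $W$.} Put $\psi_v=\sqrt{\theta_v/(n\bar\theta)}$ and $J=\mathrm{diag}(\sqrt{\theta_v/d(v)})$. Chernoff bounds give $J=I+O(\sqrt{\log n/\Delta})$. In operator norm,
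\[
D^{-1/2}AD^{-1/2}=J\big(\psi\psi^T+\bar\theta^{-1/2}(W+o(1))\big)J .
\]
Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\psi^\perp$ and $(\sqrt\pi)^\perp$. Since $\sqrt\pi$ is proportional to $J^{-1}\psi$, we have $|\Pi'J\psi|^2=O(\log n/\Delta)=o(\Delta^{-1/2})$. Hence
\begin{equation}\label{eq:red}
\sqrt{\bar\theta}\;\Pi'D^{-1/2}AD^{-1/2}\Pi'=\Pi W\Pi+o(1).
\end{equation}
In particular $\lambda_2^2\le(4+o(1))/\bar\theta$, so the graph is connected. Also $\sqrt\pi\,(w-1)$ is within distance $o(1)$ of the deterministic vector $y_v=\psi_v(\bar\theta/\theta_v-1)$, and $y\perp\psi$.

\emph{Moments.} Let $m_r$ be the moments of the semicircle law on $[-2,2]$. For fixed $r$ and deterministic vectors $z,z'$ with entries $O(n^{-1/2})$, we claim that
\begin{equation}\label{eq:mom}
z^TW^rz'=m_r\,z^Tz'+o(1).
\end{equation}
Expand the expectation over walks of length $r$. Only walks that use each edge at least twice contribute. Those with $e$ distinct edges and $e'\le e+1$ vertices contribute $O(n^{e'-1-e}\Delta^{e-r/2})$ in total. So only trees with every edge traversed twice survive. These walks are closed and have $m_r$ shapes, and each shape contributes $z^Tz'+o(1)$. In the variance, only pairs of walks that share an edge contribute. Their union is connected, so the same count gives $O(1/n)$. This proves \eqref{eq:mom}.

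Expand $\Pi=I-\psi\psi^T$ in $y^T(\Pi W\Pi)^ry$. Every term other than $y^TW^ry$ contains a factor $y^TW^{r'}\psi=o(1)$. Thus $y^T(\Pi W\Pi)^ry=m_r\chi^2+o(1)$. By \eqref{eq:red} and polynomial approximation on $[-3,3]$, for fixed $s>0$,
\[
B(s/\bar\theta)=\chi^2\int_{-2}^2\frac{s}{z^2+s}\,\frac{\sqrt{4-z^2}}{2\pi}\,dz+o(1)=\chi^2\,\frac{\sqrt{s^2+4s}-s}2+o(1).
\]
At $s=4/(k-1)$ the last fraction equals $2/(\sqrt k+1)$. Finally $\tau_k\le(1+o(1))s/\bar\theta=o(1)$, so the claim follows from \eqref{eq:main} and the concavity of $B$.
\end{proof}

For example, let half of the weights be $\Delta$ and half be $3\Delta$, so that $\chi^2\to1/3$. If exactly the heavier nodes have label $1$, the MSE of $T_{RW}$ tends to $1/16$ whatever the budget. The limiting MSE of $T_A$ is at most $1/(6\sqrt k+6)$ for every labeling, which is smaller as soon as $k\ge3$.

\section{Discussion}\label{sec:disc}
\noindent{\bf Choice of the parameter $t$:} The choice $t=\tau_k$ protects against all labelings. If labels are known to be uncorrelated with degrees, there is no bias to correct. Then $t=\infty$ is preferable, and Theorem~\ref{th:global}(a) still applies.

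\medskip\noindent{\bf Cost of the algorithms:} We have optimized the number of respondents. The design in Lemma~\ref{lem:bal} comes from a convex problem of exponential size, and we do not claim a polynomial running time for it. The number of steps of Algorithm~\ref{alg:local} is logarithmic in $n$, but our choice of $L$ can be exponential in the depth $\ell$, which is of order $\sqrt k\log(1/\eps)$ for fixed $\chi_0$. Both algorithms use signed weights and, as in \cite{nk}, assume exact responses.

\medskip\noindent{\bf Scope of optimality:} Theorem~\ref{th:lower} concerns classes of graphs, and an individual graph may admit a better poll. In particular, we have not proved a matching lower bound for Chung--Lu graphs. The constant $10^{-8}$ has not been optimized.

\section{Conclusion}
The bias of NEP can be reduced without asking respondents anything more. Reweighting their answers gives MSE at most $\sigma^2(t+B(t))$, where $t=\tau_k$ after long walks. After logarithmically many steps the same holds with $t=\lambda_2^2/(k-1)$, up to a small additive error. Over the corresponding classes of graphs, no adaptive poll improves on these guarantees by more than constant factors in error and budget.

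\end{document}
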